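# How Robust Can a Weight Function Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbors, kernel classifiers and histograms are *weight functions*: they take a vote of the training labels, with weights that do not depend on those labels. Bhattacharjee and Chaudhuri (2020) showed that suitable weight functions become optimally robust on well-separated data. For other data, they first apply Adversarial Pruning, a step that reads the labels. We ask what can be achieved without such a step.

In $\ell_p^d$, the best weight function approximates the optimal robust error within a factor of $2^{\Theta(d)}$ in the large sample limit. The upper bound holds in every norm and comes from a new weight function. The lower bound holds for every rule whose score is affine in the labels, including kernel ridge regression with any kernel. Moreover, for each such rule there is a distribution on which its astuteness is at most $\frac12+d^{-c}$ at arbitrarily large sample sizes, while pruned nearest neighbors reaches $1-d^{-c}$.

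## 1 Introduction

A central lesson of non-parametric statistics is that accurate classification needs very little processing of the labels. One can use the unlabeled sample to decide who votes at each test point, and then average the votes. Stone (1977) showed that such weight functions can reach the Bayes error on every distribution. Cover and Hart (1967) showed that a single voter already comes within a factor of two.

Bhattacharjee and Chaudhuri (2020) began a corresponding theory for adversarial robustness. Their goal is *$r$-consistency*, or convergence to the largest possible fraction of inputs that are classified correctly under all perturbations of size $r$. When the classes are more than $2r$ apart, they give a Stone-type condition under which a weight function is $r$-consistent. For general distributions, they first run the Adversarial Pruning of Yang et al. (2020), which deletes the fewest training points needed to separate the classes.

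They describe the combined method as another weight function. However, pruning looks at the labels, and the definition of a weight function forbids this. Their theorem is unaffected, but the discrepancy suggests a question. *Could weights chosen from unlabeled data do the job of pruning, and if not, how close could they come?* Such weights need not be local, and they may exploit any structure in the marginal distribution. The failure of familiar methods therefore says little about the answer.

We first show that no weight function is $r$-consistent, even on the line. We then prove a robust analogue of the Cover–Hart bound: in every $d$-dimensional normed space, there is a weight function whose limiting robust error is at most $2^{O(d)}$ times the optimum. It prepares a pruning for each pair of regions before seeing any labels, and reconciles these prunings by solving a small zero-sum game at each test point.

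Our main result is that the exponential factor is necessary in every $\ell_p$ norm, even if the weights may be negative. The loss can also be large in absolute terms. In high dimension, every such rule can be made essentially as bad as a constant classifier, on a distribution that admits almost perfect robustness. Finally, on a bounded domain, we show that this collapse can be avoided when the optimal robust error is much smaller than $1/d$.

### 1.1 Related Work

Wang, Jha and Chaudhuri (2018) analyze the robustness of nearest neighbors. Yang et al. (2020) observe that the Bayes optimal classifier need not be the most robust one, and propose Adversarial Pruning. Bhattacharjee and Chaudhuri (2020), the closest work to ours, prove its consistency. Their negative examples concern a particular histogram and a particular kernel. Bhattacharjee and Chaudhuri (2021) give conditions for weight functions to converge to a different target, which agrees with the Bayes optimal on the support. To our knowledge, neither a lower bound for all weight functions nor a finite approximation factor for any of them was known.

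For kernel methods and related models, there are negative results on lazy training (Wang et al., 2022), benign overfitting (Hao and Zhang, 2024) and interpolation in regression (Peng and Yang, 2026). Zhang, Peng and Yang (2026) study minimax rates for non-parametric robust classification. In classical regression, linear estimators can have suboptimal rates (Donoho and Johnstone, 1998). Our lower bounds assume nothing about kernels, locality or interpolation, and they concern the limit itself rather than the rate of approach.

Our question resembles oblivious routing, where polynomial lower bounds are known for directed and node-capacitated networks (Azar et al., 2003; Hajiaghayi et al., 2007). Those bounds inspired our use of structures that share many neighbors. An oblivious router cannot see the other demands, whereas a weight function can consult every label. Most of our lower bound is devoted to overcoming this difference.

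We also borrow three tools. The game in our upper bound is a variant of the one defining maximal lotteries in voting theory (Fishburn, 1984). Our low-error guarantee uses the standard charging argument for expander decompositions (see Kannan, Vempala and Vetta, 2004). Our lower bound uses the Littlewood–Offord inequality of Erdős (1945).

## 2 Preliminaries

### 2.1 Setting

The instance space $\mathcal X$ is a closed convex subset of $\mathbb R^d$ with a norm, and $B(x,r)$ is the closed ball in $\mathcal X$. We write $\ell_p^d$ for $\mathbb R^d$ with the $\ell_p$ norm, and $[n]=\{1,\dots,n\}$. Classifiers and algorithms are assumed measurable.

**Definition 1.** (Robust error) A classifier $f:\mathcal X\to\{\pm1\}$ is **astute** at $(x,y)$ with radius $r$ if it equals $y$ throughout $B(x,r)$. Its **robust error** $\mathrm{err}_r(f,\mathcal D)$ is the probability that this fails for $(x,y)\sim\mathcal D$, and its **astuteness** is $1-\mathrm{err}_r(f,\mathcal D)$. We set $\mathrm{opt}_r(\mathcal D)=\inf_f\mathrm{err}_r(f,\mathcal D)$.

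A labeled set is **$r$-separated** if its oppositely labeled points are more than $2r$ apart. Since $\mathcal X$ is convex, a finite labeled set is $r$-separated exactly when some classifier is astute on all of it. Adversarial Pruning keeps a largest $r$-separated subset of the sample $S=((x_i,y_i))_{i\le n}$. It therefore deletes $n\cdot\mathrm{opt}_r(\mathcal D_S)$ points, where $\mathcal D_S$ is the empirical distribution. Sample points are always counted with multiplicity.

### 2.2 Notions of Consistency

Let $W_S$ denote the output of an algorithm $W$ on $S$. The algorithm may depend on $r$.

**Definition 2.** (Approximation factor) $W$ has **factor $C$** at radius $r$ if the following holds for all $\mathcal D$, all $\epsilon,\delta>0$ and all $0<\gamma<r$. For all large $n$, with probability at least $1-\delta$ over $S\sim\mathcal D^n$,
$$\mathrm{err}_{r-\gamma}(W_S,\mathcal D)\le C\cdot\mathrm{opt}_r(\mathcal D)+\epsilon .$$

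Factor $1$ is the $r$-consistency of Bhattacharjee and Chaudhuri (2020). We will also use the **limiting robust error**
$$\overline{\mathrm{err}}_r(W,\mathcal D)=\sup_{0<\gamma<r}\ \limsup_{n\to\infty}\ \mathbb E\big[\mathrm{err}_{r-\gamma}(W_S,\mathcal D)\big].$$
If $W$ has factor $C$, then $\overline{\mathrm{err}}_r(W,\mathcal D)\le C\cdot\mathrm{opt}_r(\mathcal D)$ for every $\mathcal D$.

**Example 1.** Put mass $1-\epsilon$ on $(0,+1)$ and mass $\epsilon$ on $(r/2,-1)$. The optimal robust error is at most $\epsilon$. Any method that converges to the Bayes optimal eventually predicts $-1$ at $r/2$, so its limiting robust error is at least $1-\epsilon$. Thus no method covered by Stone's theorem has a finite factor.

### 2.3 Non-parametric Classifiers

**Definition 3.** (Linear rule) A **linear rule** uses $x_1,\dots,x_n$, and possibly independent randomness, to construct functions $w_0,\dots,w_n:\mathcal X\to\mathbb R$. It predicts $+1$ at $x$ if
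$$w_0(x)+\sum_{i=1}^n w_i(x)y_i>0,$$
and $-1$ otherwise. It is a **weight function** if $w_0=0$ and the other weights are nonnegative and sum to one.

The word "linear" refers to the labels; the dependence on $x$ is arbitrary. Linear rules include classifiers obtained from local polynomial regression, Gaussian process regression, and kernel ridge or ridgeless regression, provided their parameters are chosen without the labels. The kernel may be a neural tangent kernel, or may be learned from unlabeled data.

For a finite set $V$, call $f:\{\pm1\}^V\to\{\pm1\}$ a **threshold function** if it is $+1$ exactly where some affine function is positive. Since the domain is finite, $-f$ is then a threshold function too. Our lower bounds use only the following immediate property of linear rules.

**Observation 4.** *Let $\mu$ be a distribution on a finite set $V\subset\mathcal X$. For $y\in\{\pm1\}^V$, let $\mathcal D_y$ be the law of $(v,y(v))$ with $v\sim\mu$. The law of the unlabeled sample does not depend on $y$. Once this sample and the internal randomness are fixed, the prediction of a linear rule at each $x\in\mathcal X$ is a threshold function of $y$.*

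In particular, all our lower bounds hold even if the rule is told $\mu$.

## 3 Warm Up: Six Points on a Line

We start with a small example in which the optimal prediction is not a threshold function of the labels.

**Example 2.** Let $r=1$. Place masses proportional to $4,4,4,3,1,1$ at the points $0,\ 1.5,\ 3,\ 4.5,\ 4.6,\ 4.7$. The point $x=3.85$ is within $0.9$ of the last four. Consider the following labelings, with errors in units of $1/17$.

| Labeling | $\mathrm{opt}_1$ | Lower bound on $\mathrm{err}_{0.9}$ if $f(x)=+1$ | Lower bound on $\mathrm{err}_{0.9}$ if $f(x)=-1$ |
|---|---|---|---|
| $y^1=(-,-,+,-,+,+)$ | 6 | 7 | 6 |
| $y^2=(+,+,+,-,-,-)$ | 4 | 5 | 4 |
| $y^3=(+,-,+,-,-,+)$ | 8 | 8 | 9 |
| $y^4=(-,+,+,-,+,-)$ | 8 | 8 | 9 |

To obtain the lower bounds, first count the mass of those among the last four points whose label differs from $f(x)$. Then add $4$ if two uncounted points of mass $4$ are $1.5$ apart and have opposite labels. The optimum is attained by a constant classifier for $y^1,y^3,y^4$, and by giving up the point $3$ for $y^2$.

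**Theorem 5.** *For every $r>0$ and every linear rule $W$ on $\mathbb R$, there is a distribution $\mathcal D$ with $\overline{\mathrm{err}}_r(W,\mathcal D)\ge\mathrm{opt}_r(\mathcal D)+\frac1{68}$. In particular, no weight function is $r$-consistent.*

*Proof.* Rescale so that $r=1$. In Example 2 we have $y^1+y^2=y^3+y^4$. Hence no affine function is nonpositive at $y^1,y^2$ and positive at $y^3,y^4$. By Observation 4 and the table, for every unlabeled sample, the average of $\mathrm{err}_{0.9}-\mathrm{opt}_1$ over the four labelings is at least $\frac14\cdot\frac1{17}$. One labeling therefore has at least this expected excess for infinitely many $n$. ∎

## 4 General Distributions

Example 1 shows that the usual weight functions have no finite factor, and Theorem 5 rules out factor one. We now determine the order of the best factor.

### 4.1 Pruning Without Labels

Fix a countable Borel partition of $\mathcal X$ into **cells** of diameter at most $2r$. Two cells are **neighbors** if they contain points at distance at most $2r$ from each other. Let $\kappa$ bound the number of neighbors of a cell, including itself. Write $S_Q$ for the sample points in the cell $Q$.

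For distinct cells $Q,Q'$, join a point of $S_Q$ to a point of $S_{Q'}$ whenever their distance is at most $2r$. Let $\mathrm{Cov}(Q,Q')=\mathrm{Cov}(Q',Q)$ be a minimum vertex cover of this bipartite graph. This is what we would prune if the two cells had opposite labels, and it can be computed without the labels.

For a test point $x$, let $\mathcal Q(x)$ be the set of cells with a sample point in $B(x,r)$. Any two points of this ball are within $2r$ of each other. So for distinct $Q,Q'\in\mathcal Q(x)$, the cover contains all of $S_Q\cap B(x,r)$ or all of $S_{Q'}\cap B(x,r)$. In the first case we say that $Q$ **yields** to $Q'$ at $x$, and in the second that $Q'$ yields to $Q$. If both hold, we choose one direction by a fixed rule.

Yielding may be cyclic, so there need not be a cell to which all others yield. We instead choose weights under which every cell, together with the cells it yields to, holds a majority.

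> **Algorithm 1: LotteryVote**
>
> **Input:** $x_1,\dots,x_n$ and a test point $x$.
>
> 1. If $\mathcal Q(x)$ is empty, return uniform weights.
> 2. Find a probability vector $\pi$ on $\mathcal Q(x)$ such that, for every $Q\in\mathcal Q(x)$,
> $$\pi(Q)+\sum_{Q':\,Q\text{ yields to }Q'}\pi(Q')\ \ge\ \frac12+\frac1{2\kappa}.$$
> 3. Give each point of $S_Q$ the weight $\pi(Q)/|S_Q|$, for $Q\in\mathcal Q(x)$. Give all other points weight zero.

Step 2 is a linear program, and Lemma 11 shows that it is always feasible.

### 4.2 Convergence Guarantees

**Theorem 6.** *LotteryVote is a weight function $W$ that satisfies, for every labeled sample $S$,*
$$\mathrm{err}_r(W_S,\mathcal D_S)\le2\kappa^2\,\mathrm{opt}_r(\mathcal D_S).$$
*It has factor $2\kappa^2$. For a suitable partition, this is at most $2\cdot81^d$ in any norm on $\mathbb R^d$, and at most $2\cdot9^d$ in $\ell_\infty^d$.*

On a bounded domain, accepting an additive error gives a much better dependence on the dimension.

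**Theorem 7.** *Suppose that $\mathcal X$ is covered by $\mathcal N$ sets of diameter at most $2r$. For every $\phi>0$, there is a weight function $W$ such that, for every $\mathcal D$,*
$$\overline{\mathrm{err}}_r(W,\mathcal D)\le\phi\log_2\mathcal N+(1+1/\phi)\,\mathrm{opt}_r(\mathcal D).$$

**Remark:** Take $\mathcal X=[0,1]^d$ with the $\ell_\infty$ norm and $r=1/4$, so that $\mathcal N=2^d$. With $\phi=\sqrt{\epsilon/d}$, the limiting robust error is at most $\epsilon+2\sqrt{\epsilon d}$ whenever $\mathrm{opt}_r(\mathcal D)\le\epsilon$.

### 4.3 Lower Bounds

We now state our main results. Below, $c>0$ and $d_0$ are absolute constants.

**Theorem 8.** *Let $d\ge d_0$, $1\le p\le\infty$ and $r>0$. For every linear rule $W$ on $\ell_p^d$, there is a distribution $\mathcal D$ with*
$$\overline{\mathrm{err}}_r(W,\mathcal D)>2^{cd}\,\mathrm{opt}_r(\mathcal D).$$

**Corollary 9.** *In $\ell_p^d$, the best factor of a weight function and the best factor of a linear rule are both $2^{\Theta(d)}$, uniformly in $p$ and $r$.*

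A large ratio could be harmless if both errors were always tiny. The next theorem excludes this.

**Theorem 10.** *Let $d\ge d_0$, $1\le p\le\infty$ and $r>0$. For every linear rule $W$ on $\ell_p^d$, there is a distribution $\mathcal D$ with*
$$\mathrm{opt}_r(\mathcal D)\le d^{-c}\qquad\text{and}\qquad\overline{\mathrm{err}}_r(W,\mathcal D)\ge\tfrac12-d^{-c}.$$

**Remarks:**

1. The constant $\frac12$ is optimal. Uniform weights output a constant classifier whose limiting robust error is at most $\frac12$.
2. The hard distributions have finite support and deterministic labels. On them, nearest neighbors becomes perfectly accurate. Pruned nearest neighbors has limiting robust error at most $\mathrm{opt}_r(\mathcal D)$, by the result of Bhattacharjee and Chaudhuri (2020).
3. For $p=\infty$ and $r=1/4$, both theorems also hold on $[0,1]^d$. On this domain, a weight function can therefore have vanishing robust error when the optimum is $o(1/d)$, and none is useful in the worst case when it is $d^{-c}$.

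We briefly describe the construction. Its instances represent points of a grid and boxes in that grid, embedded so that a point is within $2r$ of exactly the boxes containing it. All points are positive. Some boxes are negative, and for each of these a classifier must give up either the box or all of its points. If a negative box is isolated, giving up the box is exponentially cheaper. If it belongs to a *flower* of heavily overlapping negative boxes, giving up the points is exponentially cheaper.

A linear rule could try to detect a flower by putting weight on its other possible members. To prevent this, we hide a small region of the grid and give random labels to all boxes inside it. The optimal classifier simply gives up that region. We arrange that, whatever the weights are, the most influential of these possible members very probably lies inside the region. Its random labels then overwhelm the contribution of the real flower.

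## 5 Conclusion

Label-independent weights suffice for optimal accuracy, and for optimal robustness on separated data. On general distributions they lose a factor of $2^{\Theta(d)}$ in robust error, and they can lose essentially all of their advantage over a constant prediction. Some nonlinear use of the labels, such as Adversarial Pruning, is therefore necessary.

Our lower bounds are worst-case statements, and the constant $c$ that we obtain is very small. We have not determined the base of the exponential, the exact exponent of the transition in Remark 3, or whether Theorem 8 holds for every norm.

## A Proofs for the upper bounds

**Lemma 11.** *Step 2 of Algorithm 1 is feasible.*

*Proof.* The cells in $\mathcal Q(x)$ are pairwise neighbors, so there are at most $\kappa$ of them. Let $H_{QQ'}=1$ if $Q=Q'$ or $Q$ yields to $Q'$, and let $H_{QQ'}=-1$ otherwise. Then $H$ is the identity plus a skew-symmetric matrix. Every probability vector $\nu$ therefore satisfies $\nu^\top H\nu=\|\nu\|_2^2\ge1/\kappa$. By the minimax theorem,
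$$\max_\pi\min_\nu\nu^\top H\pi=\min_\nu\max_\pi\nu^\top H\pi\ge1/\kappa.$$
So some $\pi$ has $(H\pi)_Q\ge1/\kappa$ for all $Q$. This is the required inequality, since $(H\pi)_Q$ is twice its left side minus one. ∎

The next lemma is a version of a generalization lemma in Appendix B of Bhattacharjee and Chaudhuri (2020).

**Lemma 12.** *Fix $\mathcal D$ and $0<\gamma<r$. Almost surely,*
$$\limsup_n\ \sup_f\big[\mathrm{err}_{r-\gamma}(f,\mathcal D)-\mathrm{err}_r(f,\mathcal D_S)\big]\le0
\quad\text{and}\quad
\limsup_n\mathrm{opt}_r(\mathcal D_S)\le\mathrm{opt}_r(\mathcal D).$$

*Proof.* Partition $\mathcal X$ into countably many Borel sets $U_j$ of diameter at most $\gamma$. If $f$ is astute with radius $r$ at one point of $U_j\times\{y\}$, then it is astute with radius $r-\gamma$ on that whole set. So the supremum is at most
$$\sum_{j,y}\big|\mathcal D(U_j\times\{y\})-\mathcal D_S(U_j\times\{y\})\big|.$$
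This tends to zero by the strong law of large numbers and Scheffé's lemma. For the second claim, apply the strong law to each member of a sequence of classifiers whose robust errors approach $\mathrm{opt}_r(\mathcal D)$. ∎

*Proof.* (**Theorem 6**) Fix $S$. For the analysis, run Adversarial Pruning, and let $k=n\cdot\mathrm{opt}_r(\mathcal D_S)$ be the number of deleted points. We consider only cells that contain sample points.

Call a cell *clean* if less than a $\frac1{2\kappa}$ fraction of its points is deleted. The retained points of a clean cell $Q$ share a label $\sigma_Q$, because $Q$ has diameter at most $2r$. The average label $\bar y_Q$ of $S_Q$ then satisfies
$$\sigma_Q\bar y_Q>1-1/\kappa. \tag{1}$$
Call a sample point *bad* if it is deleted or its cell is not clean. There are at most $2\kappa k$ bad points.

Say that two cells *agree* if both are clean and have the same label. If distinct cells $Q,Q'$ do not agree, their bad points form a vertex cover of the graph between them. Indeed, either one cell consists entirely of bad points, or the retained points of the two cells have opposite labels and so are more than $2r$ apart. Hence $|\mathrm{Cov}(Q,Q')|$ is at most the number of bad points in $Q\cup Q'$. The cover is empty unless the cells are neighbors.

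Let $E$ consist of all bad points, together with the covers of all pairs that do not agree. Each cell has at most $\kappa-1$ other neighbors, so
$$|E|\le2\kappa k+(\kappa-1)2\kappa k=2\kappa^2k.$$

We claim that $W_S$ is astute at every sample point outside $E$. Let $x_i\in S_Q$ be such a point, so that $Q$ is clean and $y_i=\sigma_Q$. Let $x\in B(x_i,r)$. Then $Q\in\mathcal Q(x)$. If $Q$ yields to $Q'$ at $x$, then $x_i\in\mathrm{Cov}(Q,Q')$, and so $Q'$ agrees with $Q$. Let $P$ be the total weight of $Q$ and the cells it yields to. By (1) and Step 2,
$$y_i\sum_{Q'\in\mathcal Q(x)}\pi(Q')\bar y_{Q'}>P\Big(1-\frac1\kappa\Big)-(1-P)=(2P-1)-\frac P\kappa\ge0 .$$
Thus $W_S(x)=y_i$. This proves the empirical inequality, and Lemma 12 then gives the factor.

It remains to choose the partition. Take a maximal subset of $\mathcal X$ whose points are pairwise more than $r$ apart, and use its Voronoi cells, breaking ties in a fixed order. Each cell lies within distance $r$ of its center, so neighboring cells have centers at distance at most $4r$. Comparing the volumes of balls of radii $r/2$ and $9r/2$ in $\mathbb R^d$ gives $\kappa\le9^d$. In $\ell_\infty^d$, half-open cubes of side $2r$ give $\kappa=3^d$. ∎

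*Proof.* (**Theorem 7**) Begin with the unlabeled sample as a single cluster. Suppose that some cluster can be partitioned into $P,Z,P'$, where all distances between $P$ and $P'$ exceed $2r$ and
$$|Z|<\phi\min(|P|,|P'|).$$
Then discard $Z$ and replace the cluster by $P$ and $P'$. Repeat until no such partition exists.

No set of the given cover meets both $P$ and $P'$. So one of them meets at most half as many covering sets as its parent did. Charge $\phi$ to each point on that side, which pays for $Z$. A point is charged at most $\log_2\mathcal N$ times, so at most $\phi n\log_2\mathcal N$ points are discarded.

The final clusters are pairwise more than $2r$ apart. If $x$ is within $r$ of a cluster, use uniform weights on that cluster. Otherwise, use uniform weights on the whole sample. This defines a weight function.

Now consider a final cluster. Let $Z$ be its points that Adversarial Pruning deletes, and let $P,P'$ be its retained positive and negative points. Since the process stopped, $\min(|P|,|P'|)\le|Z|/\phi$. The majority label of the cluster therefore disagrees with at most $(1+1/\phi)|Z|$ of its points, and $W_S$ is astute at all the others. Summing over clusters,
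$$\mathrm{err}_r(W_S,\mathcal D_S)\le\phi\log_2\mathcal N+(1+1/\phi)\,\mathrm{opt}_r(\mathcal D_S).$$
Lemma 12 and the reverse Fatou lemma finish the proof. ∎

## B Proofs for the lower bounds

### B.1 Points and boxes

Let $s\ge2$ be even. We use the absolute constants
$$K=2^{16},\qquad g=4K,\qquad J=(1+2^{96})g,$$
and the parameters
$$M=2^{12s},\qquad N=2^{64s},\qquad\alpha=2^{-6s},\qquad L_0=2^{58s},\qquad L_1=2^{48s}.$$

Let $\mathcal A=[J]^s$. A **box** is a product $\beta=\beta_1\times\dots\times\beta_s$ of $K$-element subsets of $[J]$. Let $\mathcal B$ contain $N$ copies $(\beta,\tau)$, $\tau\in[N]$, of every box. We form a bipartite graph on $V=\mathcal A\cup\mathcal B$ by joining $a$ to $(\beta,\tau)$ when $a\in\beta$.

Give mass $\alpha$ to each element of $\mathcal A$ and mass $1$ to each element of $\mathcal B$. Let $\Omega=2^{O(s)}$ be the total mass, and let $\mu$ be the mass divided by $\Omega$. Put $q=2^{60s}/\Omega$, so that $2^{-O(s)}\le q\le1$.

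**Lemma 13.** *For every $1\le p\le\infty$ and $r>0$, the set $V$ embeds injectively in $\ell_p^{O(s)}$ so that:*

1. *adjacent vertices are less than $2r$ apart;*
2. *every $b\in\mathcal B$ is more than $2r$ from every other vertex that is not adjacent to it.*

*The implied constant is absolute. For $p=\infty$, the image lies in a cube of side $4r$.*

*Proof.* First let $p<\infty$. Choose $t=O(s)$ with $t\ge2sK$ and $|\mathcal B|^2e^{-t/32}<1$. Assign independent uniform words $\omega(b)\in[8]^t$ to the elements of $\mathcal B$. By Hoeffding's inequality, two given words differ in fewer than $3t/4$ positions with probability at most $e^{-t/32}$. So we can fix words that pairwise differ in at least $3t/4$ positions.

We use two blocks of coordinates, indexed by $[s]\times[J]$ and $[t]\times[8]$. Map $a$ to the indicator of $\{(i,a_i):i\in[s]\}$ in the first block and to zero in the second. Map $b=(\beta,\tau)$ to the indicators of $\{(i,j):j\in\beta_i\}$ and $\{(k,\omega_k(b)):k\in[t]\}$.

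The Hamming distance between $a$ and $b$ is $\Delta=t+s(K-1)$ if $a\in\beta$, and at least $\Delta+2$ otherwise. Distinct elements of $\mathcal B$ have Hamming distance at least $3t/2\ge\Delta+2$. Now rescale so that the distance $(\Delta+1)^{1/p}$ becomes $2r$.

For $p=\infty$, map $a$ to twice its indicator in the first block and to zero in the second. Map $b=(\beta,\tau)$ to the vector whose coordinate $(i,j)$ is $1$ if $j\in\beta_i$ and $-1$ otherwise, followed by a word in $\{\pm1\}^{\lceil\log_2|\mathcal B|\rceil}$ that identifies $b$. The distance between $a$ and $b$ is $1$ if $a\in\beta$ and $3$ otherwise. Distinct elements of $\mathcal B$ are at distance $2$. All coordinates lie in $[-1,2]$. Rescale by $4r/3$. ∎

### B.2 A random labeling

**The hidden region.** Choose a uniform set $I\subset[s]$ of size $s/2$ and uniform sets $G_1,\dots,G_s\subset[J]$ of size $g$, all independently. Put $\Gamma_i=[J]\setminus G_i$ for $i\in I$, and $\Gamma_i=G_i$ for $i\notin I$. Let $\Gamma=\prod_i\Gamma_i$ and
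$$Z=\{a\in\mathcal A:\ a_i\in G_i\text{ for all }i\notin I\text{ and for at least }s/64\text{ indices }i\in I\}.$$
The sets $Z$ and $\Gamma$ are disjoint. Direct counting gives
$$|\Gamma|=2^{66s}=L_0K^{s/2},\qquad\alpha|\Gamma|=L_1M=2^{60s},\tag{2}$$
$$|Z|\le2^{s/2}\,(2^{96})^{-s/64}\,|\Gamma|=2^{-s}|\Gamma|.\tag{3}$$

**Flowers.** Given $I$ and $G=(G_i)$, a **flower** is sampled as follows.

1. Independently for each $i$, choose a uniform $(K-1)$-subset $C_i\subset G_i$, and then a uniform $K$-subset $R_i\subset\Gamma_i\setminus C_i$. For any $u\in\mathcal A$ with $u_i\notin C_i$ for all $i$, define the box $\beta(u)=\prod_i(C_i\cup\{u_i\})$.
2. Choose $u^1,\dots,u^M\in\prod_iR_i$ and $\tau^1,\dots,\tau^M\in[N]$ independently and uniformly. The **petals** of the flower are $b^k=(\beta(u^k),\tau^k)$ for $k\in[M]$.

Every petal's box lies in the **hull** $\prod_i(C_i\cup R_i)$, which has at most $(2K)^s=2^{17s}$ points. Every petal's box meets $\Gamma$ in exactly $K^{s/2}$ points. In particular, it is not contained in $Z$.

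**The labels.** Sample $L_0+L_1-1$ flowers, independently given $(I,G)$. Declare the first $L_0-1$ of them *cut* and the last $L_1-1$ *whole*. The remaining flower is the **pivot**. It is cut if $\zeta=0$ and whole if $\zeta=1$, where $\zeta$ is an independent fair bit. Finally, draw independent uniform signs $\xi_b$ for $b\in\mathcal B$. Define the labeling $y^\zeta$ as follows:

- the first petal of each cut flower and all petals of each whole flower get $-1$;
- each $b=(\beta,\tau)$ with $\beta\subset Z$ gets $\xi_b$;
- all other vertices, including all of $\mathcal A$, get $+1$.

Thus $y^0$ and $y^1$ are defined on the same probability space, and they can differ only at the petals $b^2,\dots,b^M$ of the pivot. We write $y=y^\zeta$.

### B.3 A threshold function cannot detect a flower

We use two classical inequalities.

- (Hoeffding, 1963) Draw $k$ items, with or without replacement, from a population of which half is marked. The probability that fewer than $(\frac12-\theta)k$ of them are marked is at most $e^{-2\theta^2k}$.
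- (Erdős, 1945) Let $c_1,\dots,c_k$ have absolute value at least $h>0$, and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Then $\sum_ic_i\xi_i$ lies in any given open interval of length $2h$ with probability at most $\binom k{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$.

Put $\eta=5e^{-s/384}$.

**Lemma 14.** *Fix a threshold function $f_e$ for every edge $e$ of the graph. Let $e=(u^1,b^1)$ be the random edge given by the first petal of the pivot. Then*
$$\mathbb P\big[f_e(y^0)\ne f_e(y^1)\big]\le\eta .$$

*Proof.* All flower variables in this proof refer to the pivot. Write $a=u^1$.

*Step 1: decoys.* Independently for each $i$, draw a uniform $(K-1)$-subset $R_i'\subset G_i\setminus(C_i\cup R_i)$. This is possible because $g=4K$. Set $U_i=(R_i\setminus\{a_i\})\cup R'_i$, and let $\mathcal F$ be the $\sigma$-field generated by $\tau^1$ and all the triples $(C_i,a_i,U_i)$.

Condition on $I$, but not on $G$. The quadruples
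$$(C_i,\ \{a_i\},\ R_i\setminus\{a_i\},\ R_i'),\qquad i\in[s],$$
are independent. Each consists of disjoint sets of fixed sizes, and its law is invariant under all permutations of $[J]$. Each is therefore uniform over such quadruples, whether or not $i\in I$. We conclude:

$(*)$ Given $\mathcal F$, the set $I$ is a uniform half of $[s]$, each $R_i'$ is a uniform half of $U_i$, and these sets are all independent.

*Step 2: the most influential box.* The edge $e$ is determined by $\mathcal F$. So is the affine function $\Phi(y)=\lambda_0+\sum_v\lambda(v)y(v)$ that defines $f_e$. For a box $\beta$, let $h(\beta)$ be the $\sqrt N$-th largest of the $N$ numbers $|\lambda(\beta,\tau)|$. Define
$$\mathcal U=\Big\{u\in\prod_i(U_i\cup\{a_i\}):\ u_i\ne a_i\text{ for at least }s/8\text{ indices }i\Big\}.$$
Let $u^*$ maximize $h(\beta(u))$ over $\mathcal U$, with ties broken in a fixed order. Put $\beta^*=\beta(u^*)$ and $h^*=h(\beta^*)$. All of these are determined by $\mathcal F$.

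*Step 3: the flower moves $\Phi$ by little.* Fix $k\ge2$. The coordinates of $u^k$ agree with those of $a$ independently, each with probability $1/K$. Hence
$$\mathbb P[u^k\notin\mathcal U]\le2^sK^{-7s/8}=2^{-13s}.$$
The index $\tau^k$ is uniform and independent of $(\mathcal F,u^k)$, so
$$\mathbb P\big[|\lambda(b^k)|>h(\beta(u^k))\big]\le N^{-1/2}=2^{-32s}.$$
Take a union bound over the fewer than $2^{12s}$ values of $k$. Except with probability $2\cdot2^{-s}$, every $k\ge2$ has $|\lambda(b^k)|\le h^*$, and so
$$|\Phi(y^1)-\Phi(y^0)|\le2Mh^*.\tag{4}$$

*Step 4: the most influential box is hidden.* Let $H=\{i:u_i^*\ne a_i\}$, so $|H|\ge s/8$. By $(*)$ and Hoeffding's inequality with $\theta=1/8$,
$$|H\cap I|\ge\tfrac38|H|\ge\tfrac{3s}{64}$$
except with probability $e^{-s/256}$.

Given $\mathcal F$ and $I$, the events $\{u_i^*\in R_i'\}$ for $i\in H\cap I$ are independent and have probability $\frac12$. Apply Hoeffding's inequality with $\theta=1/6$. Except with a further probability $e^{-s/384}$, at least a third of these events occur, and thus at least $s/64$ of them.

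For each such $i$, the side $C_i\cup\{u_i^*\}$ of $\beta^*$ lies in $G_i$. For $i\notin I$ this side always lies in $G_i$, since $C_i$, $R_i$ and $R_i'$ all do. Therefore $\beta^*\subset Z$ except with probability $2e^{-s/384}$.

*Step 5: anti-concentration.* Suppose that (4) holds and $f_e(y^0)\ne f_e(y^1)$. Then $h^*>0$ and $|\Phi(y^0)|\le2Mh^*$.

Condition on all variables except the signs $\xi$, and suppose that $h^*>0$ and $\beta^*\subset Z$. The copies of $\beta^*$ then have independent uniform labels in $y^0$, and at least $\sqrt N$ of them have coefficients of absolute value at least $h^*$. Select $\sqrt N$ such copies and condition on all other signs as well. The interval $[-2Mh^*,2Mh^*]$ is covered by $2M+1$ open intervals of length $2h^*$. By Erdős's inequality, it contains $\Phi(y^0)$ with probability at most
$$(2M+1)N^{-1/4}\le3\cdot2^{-4s}\le2^{-s}.$$

The failure probabilities in Steps 3–5 sum to at most $3\cdot2^{-s}+2e^{-s/384}\le\eta$. ∎

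### B.4 From one edge to robust error

Given threshold functions $(f_e)$, call a vertex $v$ **lost** if $f_e(y)\ne y(v)$ for some edge $e$ containing $v$.

**Lemma 15.** *Jointly with $y$, one can define a set $\Lambda\subset V$ and a function $m:V\to\mathbb Z_{\ge0}$ with the following properties. Here $v\sim\mu$ is independent of $(y,\Lambda,m)$.*

1. *Always $\mu(\Lambda)\le3\cdot2^{-s}q$, and every edge with oppositely labeled endpoints meets $\Lambda$.*
2. *$\mathbb E[m(v)]=q$ and $\mathbb E[m(v)^2]\le2q$.*
3. *For every fixed family of threshold functions $(f_e)$,*
$$\mathbb E\big[m(v)\mathbf 1\{v\text{ is lost}\}\big]\ge(1-\eta)q/2.$$

*Proof. Part 1.* Let $\Lambda$ consist of $Z$, the hulls of the whole flowers, and the first petals of the cut flowers. Every negative vertex either belongs to $\Lambda$ or has all of its neighbors in $\Lambda$. By (2) and (3), the mass of $\Lambda$ is at most
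$$\alpha|Z|+\alpha L_12^{17s}+L_0\le2^{59s}+2^{59s}+2^{58s}.$$
Dividing by $\Omega$ gives the claim.

*Part 2.* If $\zeta=0$, there are $L_0$ cut flowers. For $a\in\Gamma$, let $m(a)$ be the number of these whose first petal is adjacent to $a$, and let $m=0$ elsewhere. If $\zeta=1$, there are $L_1$ whole flowers. For $b\in\mathcal B$, let $m(b)$ be the number of their $L_1M$ petals that equal $b$, and let $m=0$ on $\mathcal A$. In both cases, (2) gives $\sum_v\mu(v)m(v)=q$.

Suppose $\zeta=0$, and condition on $(I,G)$. By symmetry, a first petal is adjacent to a given $a\in\Gamma$ with probability $K^{s/2}/|\Gamma|=1/L_0$. So $m(a)$ is binomial with mean one and has second moment at most $2$. Hence $\mathbb E[m(v)^2\mid\zeta=0]\le2\alpha|\Gamma|/\Omega=2q$.

Suppose $\zeta=1$. Then $\sum_bm(b)^2$ counts ordered pairs of equal petals. Two separately drawn petals have the same index $\tau$ with probability $1/N$. The expected count is thus at most $L_1M+(L_1M)^2/N\le2L_1M$, and again the conditional second moment is at most $2q$.

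*Part 3.* Let $e=(u^1,b^1)$ be the edge of Lemma 14.

Suppose $\zeta=0$. The $L_0$ cut flowers are exchangeable, and $y^0$ depends on the pivot only through $b^1$. Given $I$, $G$, $\xi$, the other flowers and $b^1$, the point $u^1$ is uniform among the $K^{s/2}$ neighbors of $b^1$ in $\Gamma$. Indeed, its coordinates in $I$ are determined, and each other coordinate is independently uniform in the corresponding side of the box. Therefore
$$\mathbb E\big[m(v)\mathbf 1\{v\text{ lost}\}\mid\zeta=0\big]=\frac{\alpha L_0K^{s/2}}{\Omega}\,\mathbb P[u^1\text{ lost}\mid\zeta=0]\ \ge\ q\,\mathbb P[f_e(y^0)=-1].$$

Suppose $\zeta=1$. The whole flowers are exchangeable, as are the petals within each of them. Therefore
$$\mathbb E\big[m(v)\mathbf 1\{v\text{ lost}\}\mid\zeta=1\big]=\frac{L_1M}{\Omega}\,\mathbb P[b^1\text{ lost}\mid\zeta=1]\ \ge\ q\,\mathbb P[f_e(y^1)=+1].$$

By Lemma 14, the two probabilities on the right sum to at least $1-\eta$. Averaging over $\zeta$ finishes the proof. ∎

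### B.5 Proofs of the main theorems

Both theorems use the same product construction. Fix $T\ge1$. Embed $V^T$ in $\ell_p^{O(sT)}$ by concatenating the embeddings of Lemma 13, and pad with constant coordinates to reach dimension $d$. For $p=\infty$ the image still lies in a cube of side $4r$, which will justify Remark 3 of Section 4.3.

Take independent copies $(y_j,\Lambda_j,m_j)$, $j\in[T]$, of the triple in Lemma 15. Let $\mathcal D_Y$ have marginal $\mu^T$ and labels
$$Y(v_1,\dots,v_T)=\prod_{j=1}^Ty_j(v_j).$$

**The optimum is small.** Consider two tuples with opposite labels, both having $v_j\notin\Lambda_j$ for every $j$. In some coordinate $j$, their entries have opposite labels under $y_j$. The negative entry belongs to $\mathcal B$, and by Lemma 15 the two entries are not adjacent. By Lemma 13, the tuples are more than $2r$ apart. So these tuples form an $r$-separated set, and every realization of $Y$ satisfies
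$$\mathrm{opt}_r(\mathcal D_Y)\le3\cdot2^{-s}\,Tq.\tag{5}$$

**A linear rule errs often.** Choose $0<\gamma<r$ so that every embedded edge has length at most $2(r-\gamma)$. Fix $n$, the unlabeled sample, and the internal randomness of $W$. These are independent of the triples. Draw $\mathbf v=(v_1,\dots,v_T)\sim\mu^T$ independently, and let $\mathcal E$ be the event that $W_S$ is not astute at $(\mathbf v,Y(\mathbf v))$ with radius $r-\gamma$.

Fix $j$, and condition on $(v_k,y_k)$ for all $k\ne j$. Let $\sigma=\prod_{k\ne j}y_k(v_k)$. For each edge $e$, let $x_e$ be the point whose $j$-th block is the midpoint of $e$ and whose other blocks are the $v_k$. Every training label is now a fixed sign times one entry of $y_j$. So $f_e=\sigma W_S(x_e)$ is a threshold function of $y_j$, and it does not depend on $v_j$.

If $v_j$ is lost through an edge $e$, then $x_e\in B(\mathbf v,r-\gamma)$ and $W_S(x_e)\ne Y(\mathbf v)$, so $\mathcal E$ occurs. Lemma 15 therefore gives $\mathbb E[m_j(v_j)\mathbf 1_{\mathcal E}]\ge(1-\eta)q/2$.

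Put $\bar m=\sum_jm_j(v_j)$, a sum of independent terms. We have shown that
$$\mathbb E[\bar m\mathbf 1_{\mathcal E}]\ge\frac{1-\eta}2\,Tq,\qquad\mathbb E[\bar m]=Tq,\qquad\mathrm{Var}(\bar m)\le2Tq.\tag{6}$$

**Fixing one distribution.** The probability $\mathbb P[\mathcal E]$ is the average over $Y$ of $\mathrm{err}_{r-\gamma}(W_S,\mathcal D_Y)$. Suppose that it is at least $\theta$ for every $n$, every unlabeled sample and every value of the internal randomness. Then for each $n$, some realization of $Y$ has expected robust error at least $\theta$. There are finitely many realizations, so one of them works for infinitely many $n$. For that realization, $\overline{\mathrm{err}}_r(W,\mathcal D_Y)\ge\theta$. It remains to choose $s$ and $T$ and to bound $\mathbb P[\mathcal E]$.

*Proof.* (**Theorem 8**) Take $T=1$, and choose an even $s=\Theta(d)$ for which the embedding fits in dimension $d$. For large $d$ we have $\eta\le\frac12$. By the Cauchy–Schwarz inequality and Lemma 15,
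$$\mathbb P[\mathcal E]\ge\frac{\mathbb E[\bar m\mathbf 1_{\mathcal E}]^2}{\mathbb E[\bar m^2]}\ge\frac{(q/4)^2}{2q}=\frac q{32}.$$
This is positive, and it is $2^s/96$ times the right side of (5). For a small absolute constant $c$ and large $d$, we have $2^s/96>2^{cd}$. ∎

Corollary 9 follows from Theorems 6 and 8.

*Proof.* (**Theorem 10**) Take $T=\lceil2^{2s/3}/q\rceil$, so that $2^{2s/3}\le Tq\le2\cdot2^{2s/3}$. By (5),
$$\mathrm{opt}_r(\mathcal D_Y)\le6\cdot2^{-s/3}.$$
By (6),
$$\frac{1-\eta}2\,Tq\le Tq\,\mathbb P[\mathcal E]+\mathbb E|\bar m-Tq|\le Tq\,\mathbb P[\mathcal E]+\sqrt{2Tq}.$$
Dividing by $Tq$ gives
$$\mathbb P[\mathcal E]\ge\frac12-\frac52e^{-s/384}-\sqrt2\cdot2^{-s/3}.$$
Since $q\ge2^{-O(s)}$, the embedding has dimension at most $2^{C_0s}$ for an absolute constant $C_0$. Let $s$ be the largest even integer with $2^{C_0s}\le d$. Then $s=\Theta(\log d)$. For a small absolute constant $c$ and all large $d$, the optimum is at most $d^{-c}$ and $\mathbb P[\mathcal E]\ge\frac12-d^{-c}$. ∎
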